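# The Exact Capacity Threshold of Online Scheduling in Linear Tape Libraries

Claude

*Autonomous unpublished manuscript*

## Abstract

A tape library holds thousands of cartridges but only a few drives. On a single linear tape, the average service time can be minimized exactly when all requests are known in advance. In operation, however, requests keep arriving, and the scheduler must decide which tapes to mount and how far to read them. We ask how much extra drive capacity an online scheduler needs to stay within a constant factor of the optimal average service time, whatever the number of tapes. We allow an unavoidable additive term, proportional to the time needed to read one tape.

We answer this question exactly for libraries of linear tapes, for every number of drives, mount time, tape length and U-turn penalty. The threshold is the competitive ratio of online bidding on an interval determined by the hardware. Above it, we give an algorithm with a constant ratio. Below it, the ratio of every algorithm grows polynomially with the number of requests. The threshold always exceeds 1, so the problem has no scalable algorithm. As tapes get longer, it tends to 4 for deterministic algorithms, and to $e$ for randomized algorithms facing an oblivious adversary.

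## 1 Introduction

Large scientific archives are kept on magnetic tapes, in libraries where cartridges far outnumber drives. The library described by Honoré, Simon and Suter [10] has 48 drives for up to 6,700 tapes. To serve a request, a drive must mount the tape, wind it to the file, read the file, and rewind. Meanwhile, that drive is unavailable to all other tapes.

The Linear Tape Scheduling Problem (LTSP) isolates one part of this process: one tape is mounted, its requests are known, and their average service time must be minimized. It was solved in polynomial time in [10], and independently in [4]. The authors of [10] note that this objective is most relevant when tapes rarely wait for a drive. In a loaded library, this wait can be much longer than any trajectory of the head, and decisions must be made without knowing future requests.

In this paper, we study the whole library in the online setting. A new dilemma appears. Suppose that a tape is mounted for urgent requests close to the head, while a few other requests wait at its far end. Reading everything wastes time if the tape soon has to be read entirely again. Stopping early wastes a mount otherwise. Such waste accumulates into a backlog. The natural question is therefore one of provisioning: *how many more drives, or how much faster drives, make up for not knowing the future?*

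We give the exact answer for linear tapes. Let $\Delta$ be the time needed to mount, entirely read and unmount a tape, divided by the fixed overhead of mounting, turning once and unmounting. Let $\kappa$ be the total speed of the online drives, divided by that of the drives used by the offline optimum. We want the average service time to be at most a constant times the sum of the optimal one and of the time needed to read one tape. The constant must not depend on the number of tapes or requests.

We define two numbers $\beta_{\rm det}(\Delta)$ and $\beta_{\rm rand}(\Delta)$ by a simple bidding game, and prove the following (Theorem 1).

- Deterministic algorithms can meet this goal if $\kappa>\beta_{\rm det}(\Delta)$, and cannot if $\kappa<\beta_{\rm det}(\Delta)$.
- The same holds with $\beta_{\rm rand}(\Delta)$ for randomized algorithms against an oblivious adversary.

For instance, $\beta_{\rm det}(2)=2$, $\beta_{\rm rand}(2)=8/5$ and $\beta_{\rm det}(4)\approx 2.56$. Capacities $4+\varepsilon$ and $e+\varepsilon$ respectively suffice for every $\Delta$, and neither constant can be lowered.

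Section 2 reviews related work. Section 3 defines the model and states the main theorem. Section 4 presents the algorithms, and Section 5 proves the matching lower bounds.

## 2 Related work

LTSP was introduced by Cardonha and Villa Real [3]. Besides their exact algorithm, Cardonha, Cire and Villa Real [4] study an online variant on one tape. They obtain a constant competitive ratio for one objective, and show that none is possible for an objective that accounts for release times. Entire libraries have been studied through mount scheduling algorithms [17] and queueing models [11]. We know of no earlier competitive analysis of their average service time.

Our objective is usually called the average flow time, and we use the resource augmentation framework of Kalyanasundaram and Pruhs [15]. An algorithm is *scalable* if it has a constant ratio with speed $1+\varepsilon$, for every $\varepsilon>0$. If each tape holds a single file, our problem is essentially broadcast scheduling. For that problem, scalable algorithms were found by Im and Moseley [13] for unit pages, and by Bansal, Krishnaswamy and Nagarajan [1] for arbitrary sizes. Our lower bound shows that scalability is lost once pages are nested as files are on a tape.

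Other problems are known to need a speed bounded away from 1. For general cost functions, Im, Moseley and Pruhs [14] proved a lower bound of $7/6$ on the speed and an upper bound of $2+\varepsilon$. Non-clairvoyant polytope scheduling is another example [12].

In multi-level aggregation, services are instantaneous and their cost is added to the waiting times. Bienkowski et al. [2] prove a deterministic lower bound of 4 on paths, and match it for the variant with deadlines. This is the closest work to our lower bound, and we borrow from this literature the repetition of a game on shrinking time scales. A recent variant adds processing times, but keeps service costs in the objective [16]. In a library, service costs are instead a capacity constraint that holds at all times. Lower bounds do not transfer automatically: with one file per tape, deterministic aggregation has ratio 2 (see [2]), whereas broadcast scheduling is scalable.

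Finally, online bidding abstracts the doubling technique. Its optimal ratios on unbounded ranges are 4 and $e$; see Chrobak, Kenyon, Noga and Young [5].

## 3 Model and Problem Descriptions

**Tapes and drives.** Each tape follows the model of [10]. It is a segment of length $L>0$ holding disjoint files, and $\ell(f)$ is the position of the left end of file $f$. Files are read from left to right. The head moves at unit speed, and each U-turn takes time $U\ge0$. Tapes are stored with the head at their right end.

In a *session*, a tape is mounted in a drive, the head follows any trajectory that ends at the right end, and the tape is unmounted. Mounting and unmounting take a total time $M>0$. Sessions may include idle time, so a tape may be left mounted. A drive holds at most one tape, and a tape is in at most one drive. Drives are initially empty.

We choose units so that $M+U=1$, and define
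$$\Delta=1+2L,\qquad c(f)=1+2(L-\ell(f))\in(1,\Delta].$$
A session that reads $f$ lasts at least $c(f)$. Conversely, for $b\in(1,\Delta]$, the *sweep of cost $b$* is the session that moves left by $(b-1)/2$, turns, and comes back. It lasts $b$ and reads every file with $c(f)\le b$. A sweep of cost $\Delta$ is *full*.

**Requests.** An instance has any number of tapes and $n$ requests, each given by a file and a release time. A request is served at the end of the first reading of its file that starts no earlier than its release. Its *service time* is measured from its release. The cost of a schedule is the sum of the service times.

Let $\mathit{OPT}$ be the optimal offline cost on $m$ drives. An online algorithm learns each request at its release. It has $m'$ drives, on which all durations are divided by some $s\ge1$. Its *capacity* is
$$\kappa=sm'/m.$$
Its *ratio* on an instance is its expected cost divided by $\mathit{OPT}+n\Delta$. The instance does not depend on the random choices of the algorithm.

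An additive term such as $n\Delta$ is necessary. Consider one request for a tiny file on a random tape among many. The offline schedule has its head waiting in front of this file, whereas the online algorithm has yet to mount the tape.

**The thresholds.** A *ladder* is a finite set $\Lambda\subset(1,\Delta]$ containing $\Delta$. For $x\in(1,\Delta]$, let $\lceil x\rceil_\Lambda$ be the least element of $\Lambda$ that is at least $x$, and let
$$\mathrm{pay}(\Lambda,x)=\sum_{b\in\Lambda,\ b\le\lceil x\rceil_\Lambda}b .$$
This is the cost of bidding the elements of $\Lambda$ in increasing order until an unknown target $x$ is reached. We define
$$\beta_{\rm det}(\Delta)=\inf_\Lambda\ \sup_x\frac{\mathrm{pay}(\Lambda,x)}{x},\qquad 
\beta_{\rm rand}(\Delta)=\inf_\mu\ \sup_x\frac{\mathbb E_{\Lambda\sim\mu}\,\mathrm{pay}(\Lambda,x)}{x},$$
where $\mu$ ranges over finitely supported distributions on ladders.

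**Theorem 1.** *Fix $L,M,U,m,m'$ and $s\ge1$. Let $\beta^*=\beta_{\rm det}(\Delta)$ for deterministic algorithms, and $\beta^*=\beta_{\rm rand}(\Delta)$ for randomized ones.*

*(a) If $\kappa>\beta^*$, some online algorithm has a ratio bounded by a function of $\kappa$ and $\Delta$ only. For $0<\varepsilon\le1$, the ratio can be made $O(\varepsilon^{-5})$ deterministically if $\kappa=4+\varepsilon$, and $O(\varepsilon^{-7})$ with randomization if $\kappa=e+\varepsilon$. These two bounds do not depend on $\Delta$.*

*(b) If $\kappa<\beta^*$, there is $\delta>0$ such that every online algorithm has ratio $\Omega(n^\delta)$ on some sequence of instances with $n\to\infty$.*

The next lemma locates the thresholds. Its first item is known [5].

**Lemma 1.**

1. *We have $\beta_{\rm det}(\Delta)\le4$ and $\beta_{\rm rand}(\Delta)\le e$, and these bounds are the limits as $\Delta\to\infty$.*
2. *We have $\beta_{\rm det}(\Delta)=\Delta$ for $\Delta\le2$, and $\beta_{\rm det}(\Delta)=(1+\sqrt{1+4\Delta})/2$ for $2\le\Delta\le2+\sqrt5$.*
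3. *We have $\beta_{\rm det}(\Delta)\ge\beta_{\rm rand}(\Delta)\ge 2\Delta^2/(\Delta^2+1)>1$. The middle inequality is an equality for $\Delta\le1+\sqrt2$.*

*Proof.* (1) The ladder formed by the numbers $\Delta2^{-i}>1$, $i\ge0$, pays at most $4x$. For an integer $J\ge1$, consider the ladders
$$\Lambda_u=\{\min(\Delta,e^{i/J}) : i\ge1,\ i\equiv u \bmod J\},\qquad u=1,\dots,J.$$
They only pay for indices with $e^{i/J}<ex$, so
$$\frac1J\sum_u\mathrm{pay}(\Lambda_u,x)\le\frac{ex}{J(1-e^{-1/J})}\le e\,(1+1/J)\,x.\tag{1}$$
By [5, Theorem 4], for every $\beta<4$ (resp. $\beta<e$) there is $N$ such that no deterministic (resp. randomized) strategy has ratio $\beta$ when targets and bids lie in $\{1,\dots,N\}$. If $\Delta\ge2N$, restrict the targets to $\{2,4,\dots,2N\}$, round the bids down into this set, and drop the bids below 2. This gives the limits.

(2) A ladder $b_1<b_2<\cdots$ has ratio at most $\beta$ exactly when $b_1\le\beta$ and $b_1+\dots+b_{i+1}\le\beta b_i$ for all $i$. A second element requires $\beta>2$, and satisfies $b_2\le(\beta-1)b_1\le\beta(\beta-1)$. A third one satisfies $b_2<b_3\le(\beta-1-\frac1{\beta-1})b_2$, which requires $\beta>(3+\sqrt5)/2$. The stated values are thus lower bounds. They are attained by $\{\Delta\}$ and by $\{\beta,\beta(\beta-1)\}$.

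(3) Let $\beta=2\Delta^2/(\Delta^2+1)$. Let the target $x$ be the maximum of $1+\xi$ and of a uniform point of $[0,\Delta]$. With $b_0=0$, every ladder pays in expectation at least
$$\sum_i b_{i+1}(1-b_i/\Delta)\ge\sum_i(b_{i+1}-b_i)=\Delta.$$
As $\xi\to0$, we have $\mathbb E\,x\to\Delta/\beta$, which gives the lower bound.

If $\Delta\le1+\sqrt2$, then $\beta(\Delta-1)/\Delta\le1$. Draw $b$ with density $\beta/\Delta$ on $(1,\Delta)$, and let $b=\Delta$ with the remaining probability. Then $\mathbb E\,b=\beta$, and the ladder $\{b,\Delta\}$ pays $\mathbb E\,b+\Delta\Pr[b<x]=\beta x$ in expectation. Rounding $b$ up to a fine grid makes the support finite, at an arbitrarily small loss. ∎

## 4 Algorithm

This section proves Theorem 1(a). We use ladders to turn the library into a broadcast instance, schedule that instance online, and turn the result back into sweeps.

### 4.1 Preliminaries

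Whenever a set of sweeps contains several sweeps of one tape, only the longest is performed.

**Lemma 2.**

1. *Consider a schedule on the $m$ offline drives and a time interval of length $\tau$. For each tape, take the largest value $c(f)$ among its requests served in this interval, if any. These values sum to at most $m(\tau+2\Delta)$.*
2. *Sweeps of total cost $Y$ can be performed in time $Y/m+\Delta$ on the offline drives, and in time $Y/(\kappa m)+\Delta$ on the online drives.*

*Proof.* (1) Assign each value to a session that serves the corresponding request. On each drive, the sessions contained in the interval receive at most $\tau$ in total. At most two other sessions receive a value, and each such value is at most $\Delta$.

(2) Start a remaining sweep whenever a drive is free. All drives are busy until the last sweep starts, and that sweep lasts at most $\Delta$. ∎

### 4.2 Broadcasting in rounds

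We use the following auxiliary problem. There are *pages* $\pi$ of sizes $z(\pi)\in(0,\Delta]$. Each request $r$ asks for a page and arrives in a round $a(r)$. In each round, after the arrivals, some pages are *selected*, which serves all their pending requests.

A request is pending from its arrival round to its service round, both included. The cost is $\sum_tN_t$, where $N_t$ is the number of requests pending in round $t$. We compare with a *reference* schedule, which serves all requests and selects a total size of at most $B$ per round.

Scalable algorithms for broadcasting are known [1, 13]. We need a version with indivisible pages and a budget per round, so we give a short self-contained one. Like the algorithm of [13], it combines the accumulated waiting times of Longest Wait First [7] with a preference for recent requests [8].

Fix $0<\eta\le1/20$ and let $\gamma=1+\eta$. In a round $t$ with $N_t\ge1$, procedure **Select** does the following.

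1. Let $h_t$ be the integer power of $\gamma$ such that $\gamma h_t\le N_t<\gamma^2h_t$.
2. Call a pending request $r$ *recent* if $N_{t'}\ge h_t$ for all $t'\in[a(r),t]$. Its *age* is $t-a(r)+1$.
3. Call a page $\pi$ *eligible* if the ages of its recent requests sum to at least $\eta^3z(\pi)h_t/B$.
4. Select eligible pages in any order, until none is left or their total size reaches $(1+8\eta)B$. In the latter case, the round is *saturated*.

**Lemma 3.** ***Select*** *selects a total size of at most $(1+8\eta)B+\Delta$ per round. Its cost $C$ is at most $\eta^{-4}C^*$, where $C^*$ is the cost of any reference schedule.*

*Proof.* The first claim is immediate. For the second, we restrict $C$ to the rounds up to an arbitrary horizon, so that it is finite. All sums below range over these rounds, omitting those with $N_t=0$.

*Saturated rounds.* Consider a selection of a page $\pi$ in round $t$. There are two cases.

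- The reference serves some recent request of $\pi$ in a round $t'\le t$. Then $h_t\le N_{t'}$, and $t$ is the first round from $t'$ on in which **Select** selects $\pi$. We charge $z(\pi)h_t$ to the selection of $\pi$ by the reference in round $t'$. Each such selection is charged at most once, so the charges total at most $\sum_{t'}BN_{t'}=BC$.
- Otherwise, the ages of the recent requests of $\pi$ are also paid by the reference. Each request is served only once, so by eligibility the terms $z(\pi)h_t$ of this case total at most $\eta^{-3}BC^*$.

Therefore,
$$(1+8\eta)\sum_{t\text{ saturated}}h_t\le C+\eta^{-3}C^*.\tag{2}$$

*Unsaturated rounds.* All requests that are pending but not recent in round $t$ were pending in the last round $t'<t$ with $N_{t'}<h_t$. Hence at least $N_t-h_t\ge\eta h_t$ requests are recent.

We count the pairs $(r,t)$ such that $t$ is unsaturated and $r$ is recent in round $t$. In at most $C^*$ pairs, $r$ is pending for the reference in round $t$. In at most $C^*$ pairs, **Select** serves $r$ in round $t$, since there are at most $C^*$ requests.

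In each remaining pair, the page $\pi$ of $r$ is not eligible in round $t$, and the reference served $r$ in a round $t'<t$. Group these pairs by the triple $(\pi,t',h)$, where $h=h_t$. Note that $h\le N_{t'}$.

Let $(r_0,t_0)$ be a latest pair of a group. Since $r_0$ is recent in round $t_0$, the page $\pi$ is not selected in $[t',t_0)$, and $N\ge h$ throughout $[t',t_0]$. Every request $r$ of the group is pending in round $t'$, and satisfies $N\ge h$ throughout $[a(r),t']$. So $r$ is still pending and recent in round $t_0$. The number of its pairs in the group is at most its age in that round.

As $\pi$ is not eligible in round $t_0$, the group has fewer than $\eta^3z(\pi)h/B$ pairs. The powers $h\le N_{t'}$ sum to at most $\gamma N_{t'}/\eta$, and for fixed $t'$ the sizes $z(\pi)$ sum to at most $B$. Hence
$$\eta\sum_{t\text{ unsaturated}}h_t\le2C^*+\gamma\eta^2C.\tag{3}$$

Combining (2) and (3) with $N_t<\gamma^2h_t$ and $\eta\le 1/20$, we obtain
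$$C\le\Big(\frac{\gamma^2}{1+8\eta}+\gamma^3\eta\Big)C+\gamma^2\Big(\frac1{\eta^3}+\frac2\eta\Big)C^*\le(1-2\eta)C+\frac{2}{\eta^{3}}C^*.$$
Thus $C\le\eta^{-4}C^*$ for every horizon. ∎

### 4.3 Algorithm

Assume $\kappa>\beta^*$. There are a number $\beta<\kappa$ and ladders $\Lambda_1,\dots,\Lambda_J$, possibly repeated, such that
$$\frac1J\sum_{u=1}^J\mathrm{pay}(\Lambda_u,x)\le\beta x\qquad\text{for all }x\in(1,\Delta].\tag{4}$$
In the deterministic case, $J=1$. In the randomized case, we approximate a near-optimal distribution by a rational one. We have $\beta\ge1$, and the doubling ladder allows us to assume $\beta\le4$.

Choose $\eta\in(0,1/20]$ such that
$$(1+\eta)^4(1+9\eta)(1+2\eta)\,\beta\le(1-\eta)\,\kappa,\tag{5}$$
and set
$$\tau=\Delta/\eta,\qquad B=(1+2\eta)\beta m\tau,\qquad V=(1+9\eta)B,\qquad V'=(1+\eta)^3V.$$

**The broadcast instance.** For each tape, each $u$ and each $b\in\Lambda_u$, we create a page $(u,b)$ of size $b/J$. A request for $f$ released in $[(t-1)\tau,t\tau)$ gives $J$ *copies*, which arrive in round $t$. Copy $u$ asks for the page $(u,\lceil c(f)\rceil_{\Lambda_u})$ of its tape.

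We run round $t$ of **Select** at time $t\tau$. This simulation is deterministic. Since $\Delta\le\eta B$, it selects a total size of at most $V$ per round. The sweeps of round $t$, defined next, are performed during $[t\tau,(t+1)\tau]$.

**Deterministic version.** For each selected page $(1,b)$, we perform a sweep of cost $b$ on its tape.

**Randomized version.** Each tape follows one random ladder at a time. This ladder has to be redrawn regularly, as an unlucky draw could otherwise overload the drives forever. A redraw requires a full sweep, so the redraws must also be spread over time.

For each tape, lay the sizes of its selected pages end to end on a half-line, in chronological order. Each round thus covers a half-open, possibly empty, interval of this half-line. Put *marks* at $\theta,\theta+\tau,\theta+2\tau,\dots$, where $\theta$ is uniform in $[0,\tau)$ and independent across tapes.

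A round whose interval contains a mark is a *reset* of the tape. Resets cut the rounds into *epochs* of the tape, each reset being the last round of its epoch. Each epoch draws an independent uniform index $u\in\{1,\dots,J\}$.

The algorithm keeps a single first-in first-out queue of sweeps. In each round, it does the following.

1. For each selected page $(u,b)$ such that $u$ is the current index of its tape, enqueue a sweep of cost $b$.
2. For each tape having a reset, enqueue a full sweep.
3. Dequeue sweeps until the queue is empty or their total cost reaches $V'$, and perform them.

### 4.4 Proof of the algorithm

We first show that the queue remains short. Let $Y_t$ be the total cost of the sweeps left in it after round $t$.

**Lemma 4.** *For every $t$, we have $\mathbb E\,Y_t\le4J^2\eta^{-3}V$.*

*Proof.* Let $\lambda=\eta/(2J\tau)$. Since $e^y\le1+(1+\eta)y$ on $[0,\eta]$, any sum $X$ of independent variables with values in $[0,2J\tau]$ satisfies
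$$\mathbb E\,e^{\lambda X}\le e^{(1+\eta)\lambda\,\mathbb EX}.\tag{6}$$

Fix an interval $I$ of rounds. Let $X_1$ be the cost enqueued in Step 1 during $I$. Let $X_2$ be $\Delta$ times the number of marks covered during $I$, which bounds the cost enqueued in Step 2.

Condition on all the marks, so that the epochs are fixed. By (4) with $x=\Delta$, all the pages of a tape have total size at most $\beta\Delta\le\tau$. The pages selected in one epoch thus have total size at most $2\tau$: at most $\tau$ before the reset, and at most $\tau$ in it. The epoch contributes at most $2J\tau$ to $X_1$, independently of the other epochs. Moreover, a selected page of size $b/J$ causes a sweep of cost $b$ with probability $1/J$. So (6) applies to $X_1$, whose conditional mean is at most $V|I|$.

If a tape covers a length $y$ during $I$, its number of marks is $\lfloor y/\tau\rfloor$ plus a Bernoulli variable, and has mean $y/\tau$. Hence $X_2$ is a sum of independent variables in $[0,\Delta]$, some of them constant, and its mean is at most $\eta V|I|$. Applying (6) twice gives
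$$\mathbb E\,e^{\lambda(X_1+X_2-V'|I|)}\le e^{\lambda((1+\eta)^2V-V')|I|}\le e^{-\lambda\eta V|I|}.$$

If $Y_t>0$, let $I$ be the longest interval ending at $t$ whose rounds all leave the queue nonempty. Then $Y_t\le X_1+X_2-V'|I|$. We use $y\le e^{\lambda y}/\lambda$, sum over the possible lengths of $I$, and recall that $V\ge\tau$:
$$\mathbb E\,Y_t\le\frac1\lambda\sum_{j\ge1}e^{-\lambda\eta Vj}\le\frac1{\lambda^2\eta V}\le4J^2\eta^{-3}V.\qquad∎$$

*Proof of Theorem 1(a).* In both versions, the sweeps of a round cost at most $V'+\Delta\le(1+\eta)^4V$. By (5), this is at most $(1-\eta)\kappa m\tau$. By Lemma 2, they fit in time $\tau$, so the schedule is feasible.

We build a reference schedule from an optimal library schedule. For each round $t$ and each tape, let $x$ be the largest $c(f)$ among its requests served during $[(t-1)\tau,t\tau)$, if any. Select all its pages $(u,b)$ with $b\le\lceil x\rceil_{\Lambda_u}$. By (4) and Lemma 2, the total size selected in a round is at most $\beta m(\tau+2\Delta)=B$.

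If a request has service time $F$ in the optimal schedule, each of its copies is pending for at most $F/\tau+2$ rounds in the reference. Lemma 3 gives
$$C\le\eta^{-4}J\,(\mathit{OPT}/\tau+2n).\tag{7}$$

A request that arrives in round $a$, and is read by a sweep of round $t\ge a$, has service time at most $2\tau(t-a+1)$. The deterministic version therefore costs at most $2\tau C$, and its ratio is $O(\eta^{-5})$.

For the randomized version, consider a request arriving in round $a$. Let $t_1,\dots,t_J$ be the rounds in which **Select** serves its copies; they are not random. Let $u$ be the index of the epoch of its tape containing round $a$; it is uniform.

A sweep reading the requested file is enqueued in some round of $[a,t_u]$. Indeed, this happens in Step 1 if the epoch lasts until round $t_u$, and in Step 2 otherwise. This sweep is performed no later than in round
$$t_u+\lceil Y_{t_u}/V'\rceil\le t_u+\sum_{v=1}^J\lceil Y_{t_v}/V'\rceil .$$
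By Lemma 4, the expected total cost is at most $2\tau\big(C/J+O(J^3\eta^{-3})\,n\big)$. By (7), the ratio is $O(\eta^{-5}+J^3\eta^{-4})$.

For $\kappa=4+\varepsilon$, we take the doubling ladder. For $\kappa=e+\varepsilon$, we take the ladders of (1) with $J=\lceil2e/\varepsilon\rceil$. In both cases, (5) holds with $\eta=\Theta(\varepsilon)$, which gives the stated ratios. ∎

## 5 Lower bound

This section proves Theorem 1(b). The online algorithm may use any trajectories and may leave tapes mounted.

We make it play the bidding game on many tapes at once. This raises three difficulties.

1. *Requests have no deadlines.* We emulate deadlines by issuing very different numbers of requests on the files of a tape.
2. *The requests beyond the target remain when a game ends.* We replay the game on the same tape on ever shorter time scales, as in [2]. One full sweep then clears what many games have left.
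3. *The offline drives must be almost always busy, yet never late.* They have to work for a game as soon as it starts, but the adversary may learn the amount of work only when it ends. We reserve time for the worst case, and pass the unused time to a layer of much slower games. Those games can tolerate the resulting irregularity. Their own unused time is passed on in turn.

### 5.1 Preliminaries

Assume $\kappa<\beta^*$. Choose an integer $k$ and a number $\beta$ such that $\kappa<\beta<\beta^*\Delta^{-1/k}$. Let $x_i=\Delta^{i/k}$. Every tape holds $k$ files $f_1,\dots,f_k$, with $c(f_i)=x_i$.

A *grid ladder* is a ladder contained in $\{x_1,\dots,x_k\}$. Its payment is constant on each interval $(x_{i-1},x_i]$. Hence a strategy using grid ladders, with ratio at most $\beta$ on the targets $x_1,\dots,x_k$, would have ratio at most $\beta\Delta^{1/k}<\beta^*$ on all targets. No such strategy exists, which gives the following properties.

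- **(D)** In the deterministic case, every grid ladder $\Lambda$ satisfies $\mathrm{pay}(\Lambda,x_i)\ge\beta x_i$ for some $i$.
- **(R)** In the randomized case, there is a random index $Z\in\{1,\dots,k\}$ such that $\mathbb E\,\mathrm{pay}(\Lambda,x_Z)\ge\beta\,\mathbb E\,x_Z$ for every grid ladder $\Lambda$.

For (R), apply the minimax theorem to the finite game with payoff $\mathrm{pay}(\Lambda,x_i)-\beta x_i$.

Choose $\eta\in(0,1)$ and integers $P,Q$ such that
$$\beta\,\frac{1-\eta}{1+\eta}>\kappa,\qquad P\ge\frac\Delta\eta,\qquad\Big(1-\frac1{4\Delta}\Big)^Q\le\eta .\tag{8}$$
Let $K$ be a large integer. From now on, asymptotic notation refers to $K\to\infty$, with the hardware and all previous parameters fixed.

For $1\le q\le Q$, $1\le p\le P$ and $1\le i\le k$, define
$$d(q,p,i)=K^{(q-1)Pk+(P-p)k+i}.$$
Also define
$$D_q=K^{qPk},\qquad D=D_Q,\qquad R=KD,\qquad o_q=D_1+\dots+D_{q-1},$$
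with $D_0=1$ and $o_1=0$. Then $KD_{q-1}\le d(q,p,i)\le D_q$ and $o_q\le2D_{q-1}$. Moreover, $d(q,p',i')<d(q,p,i)$ whenever $p'>p$.

*Tick* $t$ is the time $t\sigma$, where $\sigma=(K+\Delta)/m+\Delta$. By Lemma 2, the offline drives can perform sweeps of total cost $K+\Delta$ between consecutive ticks.

### 5.2 Construction

**Trials.** A *trial* is one bidding game on one tape. It has a *layer* $q\le Q$ and a *rank* $p\le P$. When launched at tick $a$, it releases $D/d(q,p,i)$ requests on $f_i$, for every $i$. Its $i$-th *checkpoint* is tick $a+d(q,p,i)$.

A trial has a state $j$, initially 0. If $j<k$ and the trial is still open at checkpoint $j+1$, a *bid* takes place. The new state $j'$ is the maximum of $j+1$ and of all indices $i$ such that the algorithm has served the requests of this trial on $f_i$. The *amount* of the bid is $x_{j'}$. The bid is *missed* if the requests of the trial on $f_{j+1}$ are still unserved.

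The trial is *closed* at one of its checkpoints, after the bid made there, if any. Let $Z$ be the index of this checkpoint. It is chosen as follows.

- In the deterministic case, $Z$ is the first $i$ such that a bid at checkpoint $i$ brings the total amount of the trial to at least $\beta x_i$.
- In the randomized case, $Z$ is drawn according to (R), independently for each trial.

The first rule is well defined. Otherwise, the bids would form a grid ladder $\Lambda$. Take $i$ from (D), and let $j$ be the last state below $i$. After the bid at checkpoint $j+1$, the total amount is $\mathrm{pay}(\Lambda,x_i)\ge\beta x_{j+1}$, a contradiction.

The *price* of a trial is $x_Z$ if $p<P$, and $\Delta$ if $p=P$. It is the drive time that the offline schedule will spend on this trial.

**How many trials are launched.** For each $v\in\{0,\dots,R-1\}$, there is a *voucher* of initial value $K$. It is used by layer $q$ at tick $v+o_q$, provided that $v+o_q<R$. If its value is then $w$, we launch $\lfloor w/(2\Delta)\rfloor$ trials of layer $q$. When one of them closes, its price is deducted from the voucher.

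At each tick, checkpoints are processed before launches. All deductions for layer $q$ are thus made before the voucher reaches layer $q+1$.

**Where trials are launched.** A tape is *available* for layer $q$ if its last trial has layer $q$, has rank less than $P$, and is closed. Layer $q$ launches its trials on distinct available tapes, preferring those whose last trial was launched most recently. If there are too few, it also takes new tapes. The $p$-th trial on a tape has rank $p$.

In the deterministic case, simulating the algorithm defines one fixed instance. In the randomized case, the instance depends only on the indices $Z$, and not on the algorithm.

### 5.3 Proof of the lower bound

**Lemma 5.** *For $K$ large enough, the following statements hold.*

1. *Layer $q$ launches $\Theta(K)$ trials at every tick from $o_q$ to $R-1$.*
2. *The prices deducted from one voucher total at most $(1-2^{-Q})K$.*
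3. *The values $x_Z$ of all trials total at least $\frac{1-\eta}{1+\eta}K(R-2D)$.*

*Proof.* Prices are at most $\Delta$, so each layer leaves at least half the value of a voucher. The value therefore stays between $2^{-Q}K$ and $K$, which gives the first two items.

Prices are at least 1, and $\lfloor w/(2\Delta)\rfloor\ge w/(4\Delta)$ for large $K$. So each layer multiplies the value by at most $1-1/(4\Delta)$. At least $R-2D$ vouchers are used by all the layers. By (8), the prices total at least $(1-\eta)K(R-2D)$.

At most a fraction $1/P$ of the trials have rank $P$, and $x_Z\ge1$ for every trial. So the prices total at most $(1+\Delta/P)\sum x_Z\le(1+\eta)\sum x_Z$. ∎

In particular, there are $O(KR)$ trials, and $n=O(RD)$.

**Lemma 6.** *Every instance produced by the construction satisfies $\mathit{OPT}+n\Delta=O(RD\sigma)$.*

*Proof.* We describe an offline schedule. When a trial is launched, a sweep of its tape is added to a waiting list. The cost of this sweep is the price of the trial. At each tick $t<R$, after the launches, we remove sweeps by increasing layer until the list is empty or their total cost reaches $K$. We perform them before the next tick.

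At tick $R$, we discard the list. We then fully sweep the tapes that had a launch at tick $R-1$, then those of tick $R-2$, and so on. Each of these groups takes $O(1)$ ticks. A request released at tick $a$ is thus served within $O(R-a)$ ticks in any case. To prove that it is served within $O(g)$ ticks, it therefore suffices to show that, within $O(g)$ ticks, either it is served or tick $R$ is reached.

*Waiting for a drive.* Consider a maximal run of $y$ consecutive ticks before $R$, each of which leaves a sweep of layer at most $q$ in the list. During the run, we remove sweeps of these layers with total cost at least $yK$. All of them were added during the run, so they come from at most $y+o_q$ vouchers. By Lemma 5,
$$yK\le(y+o_q)(1-2^{-Q})K,$$
and so $y\le2^Qo_q$. Hence the sweep of a trial of layer $q$ is completed within $O(D_{q-1})$ ticks of its launch, unless tick $R$ comes first.

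*Waiting for a new trial.* Consider a trial of layer $q$ and rank $p<P$, launched at tick $a$ and closed at tick $a+d$. Suppose that its tape is not reused at ticks $a+d,\dots,a+d+y-1$, all smaller than $R$.

By the preference rule, layer $q$ takes no new tape during these ticks. It only takes tapes whose previous launch was at tick $a$ or later. Each of them therefore had a launch in $[a,a+d)$. There are $O(Kd)$ such tapes, and each receives at most $P$ trials. As $\Omega(Ky)$ trials are launched, we get $y=O(d)$.

The later trials of our tape close within $d$ ticks of their launch, so the same bound applies to them. Within $O(d)$ ticks of tick $a$, either the tape receives its trial of rank $P$, whose sweep is full, or tick $R$ is reached.

*Total cost.* Consider the requests of a trial on $f_i$. If $p=P$ or $i\le Z$, the sweep of the trial reads $f_i$, so they wait $O(D_{q-1})$ ticks. Otherwise, they wait $O(d(q,p,Z)+D_{q-1})$ ticks, with $Z<i$. In both cases, they wait $O(d(q,p,i)/K)$ ticks.

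There are $D/d(q,p,i)$ such requests, so they cost $O(D\sigma/K)$. Summing over the $k$ files and the $O(KR)$ trials gives $\mathit{OPT}=O(RD\sigma)$. Finally, $n\Delta=O(RD\sigma)$ since $\Delta\le\sigma$. ∎

**Lemma 7.** *The expected number of missed bids is $\Omega(KR)$.*

*Proof.* Let $A$ be the total amount of all bids. We first show that
$$\mathbb E\,A\ge\beta\,\mathbb E\sum x_Z.\tag{9}$$
In the deterministic case, this follows from the closing rule.

In the randomized case, draw in advance an index $Z$ for every possible trial, identified by its voucher, its layer and its number. Fix one possible trial. Condition on all the other indices and on the random choices of the algorithm.

Whether and where this trial is launched does not depend on its index. The index affects the instance only from the time the trial closes. So the bids made when $Z=i$ are those made up to checkpoint $i$ when $Z=k$. The bids made when $Z=k$ form a grid ladder $\Lambda$, and the total amount when $Z=i$ is $\mathrm{pay}(\Lambda,x_i)$. Applying (R) and summing over the possible trials gives (9).

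We now bound $A$ from above, for every outcome. All bids occur at ticks $1,\dots,R+D$. At each tick, at most $m'$ bids concern a tape that is in an online drive. These bids total at most $\Delta m'(R+D)$.

Consider any other bid that is not missed, and let $j'$ be its new state. The requests of the trial on $f_{j'}$ have been served. They were served after the previous bid of the trial, since the state was less than $j'$, or after the launch if this is the first bid. The tape is not in a drive, so the session that served them ended in this same period. That session lasted at least $x_{j'}/s$.

On a given tape, these periods are disjoint. Distinct bids thus correspond to distinct sessions, all contained in $[0,(R+D)\sigma]$. Their amounts total at most $sm'(R+D)\sigma=\kappa m\sigma(R+D)$.

Let $H$ be the number of missed bids. As $m\sigma=K+O(1)$ and $D=R/K$, we obtain
$$A\le(\kappa m\sigma+\Delta m')(R+D)+\Delta H=(\kappa+o(1))KR+\Delta H.$$
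With (9) and Lemma 5, this gives
$$\Delta\,\mathbb E\,H\ge\Big(\beta\,\frac{1-\eta}{1+\eta}-\kappa-o(1)\Big)KR,$$
which is $\Omega(KR)$ by (8). ∎

*Proof of Theorem 1(b).* When a bid is missed at checkpoint $i$, there are $D/d(q,p,i)$ requests that have each waited $d(q,p,i)$ ticks. They cost at least $D\sigma$, and distinct missed bids concern distinct requests. By Lemma 7, the expected cost of the algorithm is $\Omega(KRD\sigma)$.

In the randomized case, this expectation is also taken over the instance, so the bound holds for some fixed instance. By Lemma 6, the ratio on this instance is $\Omega(K)$. Since $R\le n=O(RD)=O(K^{2QPk+1})$, the theorem follows with $\delta=1/(2QPk+1)$. ∎

## 6 Conclusion

We determined how much drive capacity an online scheduler needs to compete with the offline optimum in a library of linear tapes. The threshold depends on the hardware only through $\Delta$, and additional drives are worth exactly as much as faster ones. Our algorithms only use sweeps. The detours that are central to LTSP therefore do not affect the threshold, which is governed by how far each mounted tape is read.

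These are worst-case results. The hard instances use very many tapes and requests, the exponent $\delta$ is small, and we did not optimize the ratios of the algorithms. An evaluation on production logs remains to be done. The case $\kappa=\beta^*$ is open, as is the exact threshold for serpentine tapes, where one sweep does not read every file that it passes. We end with two variants.

**Starting position.** Suppose that tapes are stored with the head at their left end. Define $c(f)=1+2r(f)$, where $r(f)$ is the right end of $f$. A session reading $f$ still lasts at least $c(f)$, and a sweep of cost $b$ still reads every file with $c(f)\le b$. The proofs use nothing else about trajectories, so Theorem 1 holds unchanged.

**Maximal service time.** For this objective, any capacity $\kappa>1$ suffices. As in the Ignore strategy for dial-a-ride [6, 9], repeatedly take all pending requests as a batch, and serve them with the shortest sufficient sweep of each tape. Let $F$ be the optimal maximal service time. By Lemma 2, a batch lasting $y$ is followed by one lasting at most $(y+F+2\Delta)/\kappa+\Delta$. A batch that follows idle time obeys the same bound with $y=0$. Every service time is therefore at most $2(F+(\kappa+2)\Delta)/(\kappa-1)$. The threshold above 1 thus comes from the average service time objective.

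## References

[1] N. Bansal, R. Krishnaswamy, V. Nagarajan. Better scalable algorithms for broadcast scheduling. *ACM Transactions on Algorithms*, 2014.

[2] M. Bienkowski, M. Böhm, J. Byrka, M. Chrobak, C. Dürr, L. Folwarczný, Ł. Jeż, J. Sgall, N. K. Thang, P. Veselý. Online algorithms for multi-level aggregation. *ESA*, 2016. Full version: arXiv:1507.02378.

[3] C. Cardonha, L. C. Villa Real. Online algorithms for the linear tape scheduling problem. *ICAPS*, 2016. See also arXiv:1810.09005.

[4] C. Cardonha, A. A. Cire, L. C. Villa Real. On approximate sequencing policies for linear storage devices. arXiv:2112.07018.

[5] M. Chrobak, C. Kenyon, J. Noga, N. E. Young. Oblivious medians via online bidding. *LATIN*, 2006. arXiv:cs/0504103.

[6] N. Ascheuer, S. O. Krumke, J. Rambau. Online dial-a-ride problems: minimizing the completion time. *STACS*, 2000.

[7] J. Edmonds, K. Pruhs. A maiden analysis of Longest Wait First. *ACM Transactions on Algorithms*, 2005.

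[8] J. Edmonds, K. Pruhs. Scalably scheduling processes with arbitrary speedup curves. *ACM Transactions on Algorithms*, 2012.

[9] D. Hauptmeier, S. O. Krumke, J. Rambau. The online dial-a-ride problem under reasonable load. *CIAC*, 2000.

[10] V. Honoré, B. Simon, F. Suter. An exact algorithm for the linear tape scheduling problem. *ICAPS*, 2022. arXiv:2112.09384.

[11] I. Iliadis, Y. Kim, S. Sarafijanovic, V. Venkatesan. Performance evaluation of a tape library system. *MASCOTS*, 2016.

[12] S. Im, J. Kulkarni, K. Munagala. Competitive algorithms from competitive equilibria: non-clairvoyant scheduling under polyhedral constraints. *Journal of the ACM*, 2018.

[13] S. Im, B. Moseley. An online scalable algorithm for average flow time in broadcast scheduling. *ACM Transactions on Algorithms*, 2012.

[14] S. Im, B. Moseley, K. Pruhs. Online scheduling with general cost functions. *SIAM Journal on Computing*, 2014.

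[15] B. Kalyanasundaram, K. Pruhs. Speed is as powerful as clairvoyance. *Journal of the ACM*, 2000.

[16] T. Lu, R. Ren, S. Liu. Online network design with batch processing. arXiv:2611.33678, 2026.

[17] S. More, A. Choudhary. Scheduling queries for tape-resident data. *Euro-Par*, 2000.
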